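# Learnability of Mixed Integer Optimization through Risk Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many solved instances are needed to place a cardinality hyperplane for an arbitrary mixed integer program (MIP) with $n$ binary variables and a Gaussian linear objective. Predicting one variable can require exponentially many instances. We show that predicting the sum of $k$ variables with mean squared error $\varepsilon k^2$ requires $\exp(\tilde\Theta(n/(k\varepsilon^2)))$ instances in the worst case, for all small $\varepsilon\ge k^{-1/2}$. Pools of linear size are therefore learnable to any fixed relative accuracy in polynomial time, for every MIP. The upper bound follows from a sharp matrix inequality between the covariance of the optimal solution and its linear response to the objective. We extend the bound to pools selected by a learning model and to uniform coefficients. We also show that slightly blurring the data makes the prediction errors of most pairs of variables nearly independent.

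## 1 Introduction

Many mixed integer programs are solved repeatedly, with fixed constraints and fresh data. A model trained on past solutions can then direct the solver to a neighborhood of a predicted solution [10, 14], much as local branching searches around an incumbent [12].

Chen, Gao, Zhang, Ge, Liu and Ye [7] give this approach a statistical foundation, called probabilistic multi-variable branching (PMVB). Individual predictions are unreliable, so PMVB pools them and branches on hyperplanes
$$\textstyle\sum_{i\in\mathcal U}y_i\ge\zeta_1\qquad\text{and}\qquad\sum_{i\in\mathcal L}y_i\le\zeta_2 .$$
The intercepts must be close to the counts attained by the unknown optimal solution. Table 1 lists guarantees for this and related prediction tasks.

**Table 1.** Guarantees for predicting optimal solutions.

| Ref | Quantity predicted | Requirement |
|---|---|---|
| [7, Theorem 2.1] | Pooled counts | Learnable variables and independent errors |
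| [7, Theorem 3.1] | Pooled counts | A given bound on the variance of the accuracy |
| [7, Theorem 4.1] | Pooled counts | A random one-constraint knapsack |
| [5, 18] | Optimal strategy or active set | Few strategies carry most of the probability |
| This paper | Pooled counts | Gaussian or uniform objective, any constraints |

Other theoretical work studies the learning of branching rules and its limitations [2, 8]. In [3, 13], the optimum of a random linear objective is shown to survive inverse-polynomial perturbations. Slightly larger perturbations can change the optimum completely, a phenomenon known as chaos [6]. Chaos obstructs learning, while constraints that link the variables can make errors strongly dependent.

The existing guarantees therefore leave a basic question unanswered. *With no assumption on the constraints, is a pooled count easier to learn than the variables in it, and by how much?* Our contributions are as follows.

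First, we prove a matrix inequality that bounds the covariance of the optimal solution by its linear response to the objective. Its constant is sharp. It implies that large pooled counts are stable under noise, even when the solution itself is chaotic.

Second, we determine the sample complexity up to a logarithmic factor in the exponent. Let $m^\star$ be the number of solved instances needed, in the worst case over MIPs, to predict a count of $k$ variables with mean squared error $\varepsilon k^2$. There are absolute constants $c,C,\varepsilon_0>0$ such that
$$c\,\frac{n}{k\varepsilon^2}\ \le\ \ln m^\star\ \le\ C\,\frac{n}{k\varepsilon^2}\,\ln(2k\varepsilon^2)\qquad\text{for }k^{-1/2}\le\varepsilon\le\varepsilon_0. \tag{1}$$
Thus pooling $k$ variables divides the exponent by about $k$. The lower bound also shows that a margin proportional to $1/\sqrt\delta$ at confidence $1-\delta$, as used in [7], cannot be improved in general.

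Third, we treat pools that depend on the instance, as they do in PMVB. The intercepts remain learnable when the pools come from any logistic regression model. We also obtain an approximate, pairwise form of the independence assumed in [7], by blurring the data at a random scale.

Several ingredients are borrowed. Learning noise-stable functions by low-degree regression is due to [16], and to [15] in Gaussian space. Our stability bound is an analogue, for arbitrary feasible sets, of the square-root bound for halfspaces [22]. The response matrix appears in [4] as the Jacobian of a perturbed optimizer. Controlling such responses through convexity of the optimal value is standard for disordered systems [1]. Our proofs use localization [17], the Gumbel-max construction [21], and Derrida's random energy and $p$-spin models [9]. To our knowledge, the matrix inequality and the bounds (1) are new.

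### 1.1 Outline of the paper

Section 2 proves the matrix inequality and the upper bound. Section 3 covers model-selected pools, independence of errors, and uniform data. Section 4 proves the lower bounds. The appendices contain auxiliary lemmas and two deferred proofs.

## 2 Risk pooling without independent errors

This section defines the learning problem, proves the covariance inequality, and derives a learning algorithm from it.

### 2.1 Parametric MIP and pooled counts

After the continuous variables are optimized out, a MIP with varying objective coefficients on its binary variables takes the form
$$\mathcal P(\xi):\qquad\max_{y\in\{0,1\}^n}\ \langle\xi,y\rangle+g(y).$$
Here $g(y)=-\infty$ marks an infeasible $y$. We make two assumptions.

**A1** (Fixed structure). The function $g:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$ is finite somewhere and does not depend on $\xi$.

**A2** (Gaussian data). The instances are independent, with $\xi\sim\mathcal N(0,I_n)$.

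Nominal coefficients and a common noise scale can be absorbed into $g$. The optimal solution $y^\star(\xi)$ is almost surely unique. For a pool $S\subseteq[n]$, write
$$y(S)=\sum_{i\in S}y_i,\qquad Y_S(\xi)=\sum_{i\in S}y_i^\star(\xi).$$

A *learner* receives $m$ pairs $(\xi^j,y^\star(\xi^j))$ and a new $\xi$, and outputs an estimate $\hat Y$ of $Y_S(\xi)$. It has no other access to $g$. Probabilities and expectations include the training data. The letters $c,C$ denote positive absolute constants.

For $s\in(0,1]$, we split the data into a blurred version $x$ and a residual $z$:
$$\xi=\sqrt{1-s}\,x+\sqrt s\,z,\qquad x,z\sim\mathcal N(0,I_n)\text{ independent}.$$
The Bayes prediction, its error covariance, and the response matrix are
$$p_s(x)=\mathbb E[y^\star\mid x],\qquad\Sigma_s(x)=\operatorname{Cov}(y^\star\mid x),\qquad A_s(x)=\mathbb E[y^\star z^\top\mid x].$$
For $s<1$, differentiating the Gaussian density gives
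$$A_s=\sqrt{s/(1-s)}\ \nabla p_s. \tag{2}$$

### 2.2 A covariance inequality for the solution map

The solution map is the gradient of a convex function, namely the optimal value. The Poincaré inequality would bound its covariance by the mean of the squared Hessian, which is infinite for a discontinuous map. The next lemma needs only the first power of the Hessian.

**Lemma 2.1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and $C^2$, with bounded Hessian and $|\nabla h(a)-\nabla h(b)|\le D$ for all $a,b$. Let $\nu$ have density proportional to $\exp(-|\xi|^2/(2s)-V(\xi))$ on $\mathbb R^n$ or on a convex body, where $s>0$ and $V:\mathbb R^n\to\mathbb R$ is convex. Then*
$$\operatorname{Cov}_\nu(\nabla h)\ \preceq\ D\sqrt{\pi s/8}\ \,\mathbb E_\nu\nabla^2h.$$

*Proof.* Fix a vector $v$, and put
$$u=\langle v,\nabla h\rangle,\qquad w=v^\top\nabla^2h\,v\ge0,\qquad\gamma=D\sqrt{\pi s/8}.$$
Both $u$ and $w$ are bounded and continuous. We must show that $\operatorname{Var}u\le\gamma\,\mathbb Ew$.

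First restrict to a line with unit direction $e$, parametrized by arc length. The direction $e$ need not be related to $v$. Since the Hessian is positive semidefinite,
$$|u'|^2=|e^\top\nabla^2h\,v|^2\le w\cdot e^\top\nabla^2h\,e.$$
The last factor is the derivative of $\langle e,\nabla h\rangle$ along the line, so its integral is at most $D$. By Cauchy–Schwarz,
$$(u(b)-u(a))^2\le D\int_a^bw(t)\,dt\qquad(a<b).$$

Let $f$ be a probability density on the line such that $f(t)e^{t^2/(2s)}$ is log-concave, and let $F$ be its distribution function. Lemma A.2 gives $F(1-F)\le\sqrt{\pi s/8}\,f$. Hence
$$\operatorname{Var}_fu=\iint_{a<b}(u(b)-u(a))^2f(a)f(b)\,da\,db\le D\int wF(1-F)\,dt\le\gamma\,\mathbb E_fw. \tag{3}$$

Now let $\nu$ have full support, with density $\rho$, and suppose the claim fails. Add a constant to $u$ to make it positive. There is then a number $t>\mathbb E_\nu u$ with $\mathbb E_\nu(u^2-\gamma w)>t^2$. Apply Lemma A.1 to the functions $(u^2-\gamma w-t^2)\rho$ and $(t-u)\rho$. It gives a probability measure $\nu'$ on a segment such that
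$$\mathbb E_{\nu'}(u^2-\gamma w)>t^2>(\mathbb E_{\nu'}u)^2 .$$
This is impossible for a point mass. Otherwise $\nu'$ has density proportional to $\ell^{n-1}\rho$, with $\ell$ affine and nonnegative, and the display contradicts (3).

For a convex body $K$, add $j\cdot\operatorname{dist}(\xi,K)$ to $V$ and let $j\to\infty$. ∎

**Theorem 2.1.** *Under A1 and A2, the matrix $A_s(x)$ is symmetric for every $s$ and $x$, and*
$$\Sigma_s(x)\ \preceq\ \sqrt{\pi n/8}\ A_s(x). \tag{4}$$
*Consequently, every pool $S$ of size $k$ satisfies*
$$\mathbb E\operatorname{Var}(Y_S\mid x)\le\tfrac14\,k^{3/2}\sqrt{ns}. \tag{5}$$

*Proof.* Consider the smoothed optimal value
$$h_\lambda(\xi)=\lambda^{-1}\ln\sum_y e^{\lambda(\langle\xi,y\rangle+g(y))}. \tag{6}$$
It is convex with bounded Hessian. Its gradient lies in $[0,1]^n$ and tends to $y^\star$ almost everywhere as $\lambda\to\infty$.

Apply Lemma 2.1, with $D=\sqrt n$, to the law of $\xi$ given $x$. Gaussian integration by parts gives
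$$\sqrt s\ \mathbb E[\nabla^2h_\lambda(\xi)\mid x]=\mathbb E[\nabla h_\lambda(\xi)z^\top\mid x].$$
Letting $\lambda\to\infty$ proves symmetry and (4).

Since $\mathbb E[z\mid\xi]=\sqrt s\,\xi$ and $0\le Y_S\le k$,
$$\mathbb E\,\mathbf 1_S^\top A_s\mathbf 1_S=\sqrt s\ \mathbb E[Y_S\,\xi(S)]\le k\sqrt s\ \mathbb E\,\xi(S)_+=k\sqrt{sk/(2\pi)}.$$
Combining this with (4) gives (5). ∎

*Remark 2.1.* The constant in (4) is sharp for every $n$. Take $s=1$, and let $g=0$ on the feasible set $\{\mathbf 0,\mathbf 1\}$. Both sides then equal $\frac14\mathbf 1\mathbf 1^\top$.

### 2.3 Learning the pooled counts

Let $H_\alpha$ be the orthonormal Hermite polynomials. There are $M=\binom{n+d}{d}$ of degree at most $d$. Write $f^{=r}$ and $f^{>d}$ for the parts of $f$ of the indicated degrees, and $\|f\|^2=\mathbb E|f|^2$. By Lemma A.3(a),
$$\mathbb E\operatorname{Var}(f(\xi)\mid x)=\sum_r\big(1-(1-s)^r\big)\|f^{=r}\|^2 .$$
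Since $(1-1/e)^{-1}<1.6$, it follows that
$$\|f^{>d}\|^2\le1.6\ \mathbb E\operatorname{Var}(f(\xi)\mid x)\qquad\text{when }s=1/d. \tag{7}$$

> **Algorithm 1.** Cardinality hyperplanes from pooled regression
>
> **input:** solved instances $(\xi^j,y^\star(\xi^j))_{j\le m}$, degree $d\ge1$, new data $\xi$, pool $S$, margin $\Delta$
>
> 1. **compute** $\hat a_\alpha=\frac1m\sum_jy^\star(\xi^j)H_\alpha(\xi^j)$ for all $|\alpha|\le d$
> 2. **let** $\hat y=\sum_{|\alpha|\le d}\hat a_\alpha H_\alpha(\xi)$
>
> **output:** the hyperplanes $\hat y(S)-\Delta\le y(S)\le\hat y(S)+\Delta$

The algorithm takes time polynomial in $m$ and $M$. The same vector $\hat y$ serves all pools.

**Theorem 2.2.** *Under A1 and A2, every fixed pool $S$ of size $k$ satisfies*
$$\mathbb E\big(\hat y(S)-Y_S\big)^2\ \le\ \sigma^2:=0.4\,k^{3/2}\sqrt{n/d}+k^2M/m.$$
*With $\Delta=\sigma/\sqrt\delta$, the optimal solution satisfies both hyperplanes with probability at least $1-\delta$.*

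*Proof.* Each $\hat a_\alpha(S)$ is an unbiased estimate of a Hermite coefficient of $Y_S$. Its variance is at most $\mathbb E[Y_S^2H_\alpha^2]/m\le k^2/m$. By orthogonality, the mean squared error is at most $\|Y_S^{>d}\|^2+k^2M/m$. Now apply (5), (7) and Markov's inequality. ∎

In particular, if $k\ge n/10$, then $n^{O(1/\varepsilon^2)}$ instances give mean squared error $\varepsilon k^2$, however hard the MIP is to solve.

## 3 Practical aspects of pooled prediction

Two features of PMVB go beyond Theorem 2.2. Its pools depend on the instance, and its set covering experiments use uniform coefficients. This section treats each in turn.

### 3.1 Pools selected by an existing learning model

Fix a trained model $\tilde y$ and a threshold $\tau$. Let $v(\xi)\in\{0,1\}^n$ be the indicator of the pool $\mathcal U(\xi)=\{i:\tilde y_i(\xi)\ge\tau\}$. The ideal intercept is
$$N(\xi)=\langle v(\xi),y^\star(\xi)\rangle.$$
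The pool $\mathcal L$ is handled in the same way. We place one condition on the model and none on the MIP.

**A3** (Stable pool). For some $K\ge1$, we have $\|v^{>r}\|^2\le Kn/\sqrt r$ for all integers $r\ge1$.

Logistic regression satisfies A3 with $K=1$, whatever its weights. Indeed, each $v_i$ is constant or the indicator of a halfspace. After a rotation, (5) and (7) with $n=k=1$ give $\|v_i^{>r}\|^2\le0.4/\sqrt r$.

**Theorem 3.1.** *Assume A1–A3 and $d\ge2$. Let $\hat N$ be obtained by applying the regression in Algorithm 1 to $m$ fresh labels $N(\xi^j)$. Then*
$$\mathbb E(\hat N-N)^2\le n^2\Big(\frac{CK\ln^2d}{\sqrt d}+\frac Mm\Big).$$

*Proof.* Set $s=1/d$. By (7) and the proof of Theorem 2.2, it suffices to approximate $N(\xi)$ by a function of $x$ with mean squared error $O(Kn^2\ln^2d/\sqrt d)$. Let $w=v-v^{>d}$, and write
$$N(\xi)-\langle w(x),p_s(x)\rangle=\langle v(\xi)-w(x),y^\star\rangle+\langle w(x),y^\star-p_s(x)\rangle. \tag{8}$$

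For the first term, Lemma A.3(a) and A3 give
$$\mathbb E|v(\xi)-w(x)|^2\le2\sum_r\min\{1,r/d\}\|v^{=r}\|^2=\frac2d\sum_{r=0}^{d-1}\|v^{>r}\|^2\le\frac{6Kn}{\sqrt d}.$$
Since $|y^\star|^2\le n$, this term has mean square at most $6Kn^2/\sqrt d$.

By (4), the second term has mean square at most $\sqrt{\pi n/8}\,Q(w)$, where $Q(f)=\mathbb E\,f^\top A_sf$ is a positive semidefinite quadratic form on vector fields. Let $f$ be a polynomial vector field of degree at most $r$. Equation (2) and integration by parts give
$$Q(f)=\sqrt{\tfrac{s}{1-s}}\ \mathbb E\Big[\langle p_s,f\rangle\big(\langle x,f\rangle-\operatorname{div}f\big)-\sum_{i,j}(p_s)_i\,f_j\,\partial_jf_i\Big].$$
Using $|p_s|\le\sqrt n$, Cauchy–Schwarz and Lemma A.3(b,c), we obtain
$$Q(f)\le2\sqrt{2sn(r+1)}\ \|f\|^2 .$$

Write $w=\sum_jw_j$, where $w_0$ contains the degrees $0$ and $1$, and $w_j$ for $j\ge1$ contains the degrees in $(2^{j-1},2^j]$. There are $O(\ln d)$ pieces. By A3, $\|w_j\|^2=O(Kn2^{-j/2})$, so $Q(w_j)=O(Kn^{3/2}\sqrt s)$. The triangle inequality for $\sqrt Q$ now gives
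$$Q(w)=O(Kn^{3/2}\sqrt s\,\ln^2d).$$
This is the required bound on the second term of (8). ∎

So the number of mistakes that a logistic model makes on a given instance can always be learned, to within any fixed fraction of $n$, from polynomially many instances.

### 3.2 Decorrelating the errors by blurring the data

Given $x$, the total variation distance between the law of $(y_i^\star,y_j^\star)$ and the product of its marginals is $2|\Sigma_s(x)_{ij}|$. The next theorem shows that these distances are small on average at most noise scales. Pinning lemmas [11, 19] achieve such decorrelation by revealing information about the random vector itself. Here only the data are observed.

**Theorem 3.2.** *Under A1 and A2,*
$$\int_0^1\frac1{n^2}\sum_{i,j}\mathbb E\big[\Sigma_s(x)_{ij}^2\big]\ \frac{ds}s\ \le\ \frac\pi{32}. \tag{9}$$
*Moreover, fix $\varepsilon,s_0\in(0,1)$, and take $d\ge s_0^{-1}e^{1/\varepsilon^2}\ln(3/\varepsilon)$ and $m\ge3M/\varepsilon$. Draw $s$ so that $\ln(s_0/s)$ is uniform on $[0,\varepsilon^{-2}]$. With an independent standard Gaussian $z'$, set*
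$$x=\sqrt{1-s}\,\xi+\sqrt s\,z',\qquad\tilde y=\sum_{|\alpha|\le d}(1-s)^{|\alpha|/2}\hat a_\alpha H_\alpha(x).$$
*Then every pool $\mathcal U$ chosen as a function of $s$, $x$ and the training data satisfies*
$$\mathbb E\big(Y_{\mathcal U}(\xi)-\tilde y(\mathcal U)\big)^2\le\varepsilon n^2.$$

*Proof.* The Frobenius norm $|\cdot|_F$ is monotone on positive semidefinite matrices. Hence (4), (2) and Lemma A.3(a,b) give
$$\frac1s\,\mathbb E|\Sigma_s|_F^2\le\frac{\pi n}{8s}\,\mathbb E|A_s|_F^2=\frac{\pi n}8\sum_{r\ge1}r(1-s)^{r-1}\|(y^\star)^{=r}\|^2 .$$
The right side integrates to $\frac{\pi n}8\sum_i\operatorname{Var}y_i^\star\le\pi n^2/32$. This proves (9).

In the second part, $(x,\xi)$ has the same joint law, given $s$, as in Section 2.1. By (9), $\mathbb E|\Sigma_s|_F^2\le\pi\varepsilon^2n^2/32$, so $\mathbb E|\Sigma_s|_F\le\varepsilon n/3$. As in Theorem 2.2,
$$\mathbb E|\tilde y-p_s(x)|^2\le n\,\mathbb Ee^{-sd}+nM/m\le2\varepsilon n/3.$$
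Conditioning on $s$, $x$ and the training data shows that the mean squared error equals
$$\mathbb E\,\mathbf 1_{\mathcal U}^\top\Sigma_s\mathbf 1_{\mathcal U}+\mathbb E\langle\mathbf 1_{\mathcal U},\tilde y-p_s\rangle^2\le\tfrac13\varepsilon n^2+\tfrac23\varepsilon n^2.\qquad∎$$

The pool may in particular be any threshold set of $\tilde y$. For this predictor, the theorem justifies centering the hyperplanes at the summed predictions, as suggested in [7, Remark 3.1].

### 3.3 Uniform objective coefficients

**A4** (Uniform data). The instances are independent, and the $\xi_i$ are independent and uniform on intervals $[a_i,a_i+L_i]$ with $1\le L_i\le\kappa$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 3.3.** *Under A1 and A4, run Algorithm 1 on the inputs $\Phi^{-1}((\xi_i-a_i)/L_i)$. Then Theorem 2.2 holds with $0.4$ replaced by $C\kappa$.*

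The proof, in Appendix B, needs an additional argument near the boundary of the box.

*Remark 3.1.* Some continuity of the data is necessary. Let $\xi_i$ be uniform on $\{0,1\}$ for $i\in S$ and on $\{-1,1\}$ otherwise. Let $g(y)=\chi\,y(S)/(3k)$, where $\chi=\pm1$ is an arbitrary function of the variables outside $S$. Every variable with $\xi_i\ne0$ follows the sign of $\xi_i$, and the others follow $\chi$. Thus $Y_S$ is either $k$ or about $k/2$, according to an arbitrary Boolean function of $n-k$ bits.

## 4 Limits of risk pooling

We return to Gaussian data. The lower bounds below hold for all learners, regardless of running time. The hard functions $g$ are random and may have exponentially long descriptions.

### 4.1 Analysis of a hard family

Fix $\beta\in(0,1]$ and positive weights $\mu(y)$ that do not depend on the coordinates in a nonempty set $R$. With independent standard Gumbel variables $G_y$, put
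$$g(y)=\beta^{-1}(\ln\mu(y)+G_y),\qquad P_\xi(y)\propto\mu(y)e^{\beta\langle\xi,y\rangle}.$$
By Lemma A.4, $y^\star(\xi)$ has law $P_\xi$ for each fixed $\xi$. The training data reveal almost nothing more about it.

**Lemma 4.1.** *Replace $y^\star(\xi)$ by a draw from $P_\xi$ that is independent of the training data. This changes the joint law of the training data, $\xi$ and the solution by at most $2(m+1)e^{-c_0\beta^2|R|}$ in total variation, for an absolute constant $c_0>0$.*

*Proof.* Let $a=\mathbb E\tanh(\beta|\xi_1|/2)$. By concavity, $a\ge\beta\,\mathbb E\tanh(|\xi_1|/2)$. Define
$$B=\Big\{y:\sum_{i\in R}\operatorname{sgn}(\xi_i)(2y_i-1)\ge a|R|/2\Big\}.$$
For $y=y^\star(\xi)$, the summands are independent signs with mean $a$. A training label is independent of $\xi$, so for it the summands are independent signs with mean $0$. By Hoeffding's inequality, each of the events $y^\star(\xi)\notin B$ and $y^\star(\xi^j)\in B$ has probability at most $\eta=e^{-a^2|R|/8}$.

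Replace the new solution by the optimum over $B$, and each training label by the optimum over the complement of $B$. This changes the data with probability at most $(m+1)\eta$. Given all the inputs, the new solution and the training labels now depend on disjoint sets of Gumbel variables, so they are independent. Restoring the two conditional marginals, while keeping them independent, costs at most another $(m+1)\eta$. ∎

Take $\mu\equiv1$ and $R=[n]$, and fix $\beta$. The lemma shows that with $e^{c\beta^2n}$ instances, every learner mispredicts any given variable with probability at least $\frac12-\frac\beta4-o(1)$. For pooled counts, we choose $\mu$ so that $P_\xi$ has two separated modes with the required probability.

**Theorem 4.1.** *There are absolute constants $c,C$ with the following property. Let $|S|=k$, $Cn/k\le d\le n$, $m\le e^{cd}$ and $0<\Delta\le ck$. For every learner, there is a function $g$ such that*
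$$\mathbb P\{|\hat Y-Y_S|>\Delta\}\ \ge\ c\,\min\Big\{1,\ \frac{k^{3/2}\sqrt{n/d}}{\Delta^2}\Big\}.$$

*Proof.* **The weights.** Choose $T\subseteq S$ of size $l=\lceil k/2\rceil$. Let $R=[n]\setminus T$, so that $|R|\ge n/3$. Set
$$\beta=\sqrt{d/n},\qquad b=\beta\sqrt l,\qquad\omega=\max\{b^{-1/2},\,300\Delta/l\}.$$
Then $C/2\le b^2\le l$. For large $C$ and small $c$, we have $\omega\le1/2$.

Let $\Theta$ be the intersection of $[-1,1]$ with a uniformly shifted grid of spacing $\omega$. With $\Lambda(t)=\ln(1+e^t)$, define
$$\mu(y)=\sum_{\theta\in\Theta}\exp\big(\theta\,y(T)-l\,\mathbb E\Lambda(\theta+\beta\xi_1)-100\,b\,\theta^2\big).$$
On $T$, the law $P_\xi$ is a mixture of product measures. Component $\theta$ has marginals $\Lambda'(\theta+\beta\xi_i)$ and weight proportional to $e^{\Psi(\theta)}$, where
$$\Psi(\theta)=b\big(W(\theta)-100\theta^2\big),\qquad W(\theta)=\frac1b\sum_{i\in T}\big[\Lambda(\theta+\beta\xi_i)-\mathbb E\Lambda(\theta+\beta\xi_i)\big].$$

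**Typical data.** The first four derivatives of $\Lambda$ are bounded by $1$. By the Poincaré inequality, the centered variables $W(\theta),\dots,W'''(\theta)$ each have variance at most $1$. On $[-1,1]$ we have $\sup|f|\le|f(0)|+\int|f'|$. Therefore $\mathbb E\sup|W|\le3$ and $\mathbb E\sup|W''|\le3$.

By Markov's inequality, the following hold together with probability at least $0.4$:

- $|W|\le12$ and $|W''|\le12$ on $[-1,1]$;
- at least half of the indices $i\in T$ have $|\xi_i|\le2$.

Fix such a $\xi$. Then $-212b\le\Psi''\le-188b$ on $[-1,1]$. The maximizer $\theta^*$ of $\Psi$ on this interval satisfies $100(\theta^*)^2\le24$, so $|\theta^*|<1/2$.

**Two heavy components.** Let $\theta_1$ be the grid point in $[\theta^*-\omega,\theta^*)$, and let $\theta_2=\theta_1+\omega$. The point $\theta_1$ is uniform on this interval. The function $\Psi(\theta+\omega)-\Psi(\theta)$ has a zero there, and its slope is at most $212b\omega$ in absolute value.

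With probability at least $1/(b\omega^2)$, the point $\theta_1$ is within $1/(b\omega)$ of that zero. In that case $|\Psi(\theta_1)-\Psi(\theta_2)|\le212$. Moving $j$ grid steps outward from either point decreases $\Psi$ by at least $94b\omega^2j^2\ge94j^2$. Hence both components have weight bounded below by an absolute constant.

**Separation.** Since $\Lambda''\ge1/25$ on $[-3,3]$, the means of $y(T)$ in the two components differ by at least $\omega l/50$. Both standard deviations are at most $\sqrt l/2$, whereas $\omega l\ge\sqrt{bl}$. For large $C$, each component therefore puts at least half of its mass within $\omega l/200$ of its mean.

These two windows are at distance at least $\omega l/100\ge3\Delta$. So every interval of length $2\Delta$ misses $y(T)$ with $P_\xi$-probability at least an absolute constant. The same holds for $y(S)$, because $y(S\setminus T)$ is independent of $y(T)$ under $P_\xi$.

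**Conclusion.** Apply Lemma 4.1 for each shift of the grid. Averaged over $g$, the failure probability is at least
$$\frac{c_1}{b\omega^2}-2(m+1)e^{-c_0d/3},\qquad\text{where}\quad\frac1{b\omega^2}=\min\Big\{1,\frac{l^{3/2}\sqrt{n/d}}{(300\Delta)^2}\Big\}$$
and $c_1>0$ is absolute. The first term is $\Omega(d^{-1/2})$, because $\Delta\le k\le n$. For $c\le c_0/6$ and large $C$, the second term is at most half of the first. Some fixed $g$ attains at least the average. ∎

**Corollary 4.1.** *Under A1 and A2, the bounds (1) hold.*

*Proof.* Put $D=n/(k\varepsilon^2)$, so that $\varepsilon^{-2}\le D\le n$. For the upper bound, use Theorem 2.2 with $d=\lceil D\rceil$ and $m=\lceil2M/\varepsilon\rceil$, and note that $\ln M\le d\ln(2en/d)$.

For the lower bound, use Theorem 4.1 with $\Delta=ck$ and $d=c^2D/4$, where we may assume $c\le1$. Its hypotheses hold when $\varepsilon_0$ is small. If $m\le e^{cd}$, the mean squared error is at least $\min\{c^3,2\varepsilon\}k^2>\varepsilon k^2$. ∎

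### 4.2 Dependence on the dimension

For $k=n/2$ and fixed $\varepsilon$, the lower bound in (1) does not grow with $n$. A second construction shows that the degree of the polynomial in the upper bound must grow as $\varepsilon\to0$.

**Theorem 4.2.** *Let $n=2k$, $|S|=k$ and $1\le q\le k$. If $m\le cq^{-4}\binom kq/n$, then for every learner there is a function $g$ with*
$$\mathbb E(\hat Y-Y_S)^2\ge cq^{-4}k^2.$$

The proof is in Appendix C. For fixed small $\varepsilon$ and large $n$, the sample complexity for $k=n/2$ thus lies between $n^{\Omega(\varepsilon^{-1/4})}$ and $n^{O(\varepsilon^{-2})}$.

## 5 Conclusions

For Gaussian objectives, risk pooling needs neither learnable variables nor independent errors. Convexity of the optimal value alone makes large pooled counts stable and learnable, and pooling $k$ variables divides the exponent of the sample complexity by about $k$.

The logarithmic factor in (1) remains open, as does the exact polynomial degree at fixed accuracy. The results concern variation in the objective and do not cover varying right-hand sides. They guarantee that the hyperplanes are accurate, but make no claim about the time needed to solve the resulting subproblems.

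## A Auxiliary lemmas

**Lemma A.1** (Localization [17]). *Let $f_1,f_2$ be continuous integrable functions on $\mathbb R^n$ with positive integrals. There are points $a,b\in\mathbb R^n$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that*
$$\int_0^1\ell(t)^{n-1}f_i((1-t)a+tb)\,dt>0\qquad(i=1,2).$$

**Lemma A.2.** *Let $f$ be a probability density on $\mathbb R$ such that $f(t)e^{t^2/(2s)}$ is log-concave. Its distribution function satisfies $F(1-F)\le\sqrt{\pi s/8}\,f$.*

*Proof.* Rescale to $s=1$, and fix $t$ with $0<F(t)<1$. By log-concavity, there is a $\lambda$ with $f(t+r)\le f(t)e^{\lambda r-r^2/2}$ for all $r$. Integrating over each half-line gives
$$F(t)\le f(t)\frac{\Phi(-\lambda)}{\varphi(\lambda)},\qquad1-F(t)\le f(t)\frac{\Phi(\lambda)}{\varphi(\lambda)}.$$
Adding the reciprocals yields $F(1-F)\le f\,\Phi(\lambda)\Phi(-\lambda)/\varphi(\lambda)$ at $t$.

Finally, $4\Phi(\lambda)\Phi(-\lambda)$ is the standard Gaussian measure of the complement of the square $[-|\lambda|,|\lambda|]^2$. This is at most $e^{-\lambda^2/2}$, the measure of the complement of the inscribed disk. ∎

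**Lemma A.3** (Gaussian identities, see [20]). *Let $\xi$ and $x$ be as in Section 2.1.*

*(a) $\mathbb E[H_\alpha(\xi)\mid x]=(1-s)^{|\alpha|/2}H_\alpha(x)$.*

*(b) For Lipschitz or polynomial $f$, we have $\mathbb E[\xi_jf]=\mathbb E\,\partial_jf$ and*
$$\mathbb E|\nabla f|^2=\sum_rr\|f^{=r}\|^2\ge\operatorname{Var}f.$$

*(c) For a polynomial vector field $f$,*
$$\mathbb E(\langle\xi,f\rangle-\operatorname{div}f)^2=\mathbb E|f|^2+\mathbb E\sum_{i,j}\partial_if_j\,\partial_jf_i.$$

**Lemma A.4** (Gumbel-max, see [21]). *For finitely many real numbers $a_y$ and independent standard Gumbel variables $G_y$, the maximizer of $a_y+G_y$ equals $y$ with probability proportional to $e^{a_y}$.*

## B Proof of Theorem 3.3

Let $h=h_\lambda$ be as in (6). Put $u=\langle\mathbf 1_S,\nabla h\rangle$ and $Q(w)=\mathbb E\,w^\top\nabla^2h\,w$. We first show that
$$Q(\mathbf 1_S)\le Ck^{3/2}. \tag{10}$$

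Let $t_i$ be the distance from $\xi_i$ to the nearer endpoint of its interval. Set $J=\lfloor\log_2k\rfloor$, $\chi_{-1}=0$, and $\chi_j(t)=\min\{1,2^jt\}$ for $j\ge0$. Decompose $\mathbf 1_S$ into vector fields supported on $S$. For $0\le j\le J$, the $j$th field has coordinates $\chi_j(t_i)-\chi_{j-1}(t_i)$. The remainder has coordinates $1-\chi_J(t_i)$.

Let $w$ be the $j$th field, and let $\eta=2^{-j}\ge1/k$. Each $w_i$ is a function of $\xi_i$ with values in $[0,1]$. It vanishes at both endpoints, satisfies $|w_i'|\le1/\eta$, and is nonzero with probability at most $4\eta$. Integration by parts gives
$$Q(w)=-\mathbb E\Big[\langle\nabla h,w\rangle\sum_iw_i'\Big]-\mathbb E\sum_i\partial_ih\;w_iw_i'.$$
We have $\|\langle\nabla h,w\rangle\|\le\|\sum_iw_i\|=O(\eta k)$. The $w_i'$ are independent and centered, so $\|\sum_iw_i'\|=O(\sqrt{k/\eta})$. The last term is $O(k)$. Hence $Q(w)=O(k^{3/2}2^{-j/2})$.

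The remainder is supported on $B=\{i\in S:t_i\le2/k\}$, and $\mathbb E|B|\le4$. Positive semidefiniteness bounds its quadratic form by
$$|B|\sum_{i\in B}\partial_i^2h\ \le\ \sum_{i\in S}\big(1+|B\setminus\{i\}|\big)\,\partial_i^2h.$$
Given the other coordinates, $\partial_i^2h$ has mean at most $1/L_i\le1$. So the remainder has $Q\le5k$. Summing the square roots of these bounds proves (10).

Next let $\xi'=\xi+\sqrt s\,z$, with $z$ an independent standard Gaussian and $s=\kappa^2/d$. Given $\xi'$, the law of $\xi$ is a Gaussian restricted to a box. With $f(\xi')=\mathbb E[u\mid\xi']$, Lemma 2.1 and (10) give
$$E:=\mathbb E\big(u-f(\xi')\big)^2\le Ck^{3/2}\sqrt{ns}.$$

Put $\bar f(\xi)=\mathbb E[f(\xi')\mid\xi]$. Then
$$E=\|u-\bar f\|^2+\mathbb E\operatorname{Var}(f(\xi')\mid\xi).$$
Since $\nabla\bar f=s^{-1/2}\mathbb E[f(\xi')z\mid\xi]$, Bessel's inequality gives $\mathbb E|\nabla\bar f|^2\le E/s$.

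The transformed inputs are standard Gaussian, and $\xi$ is a $\kappa$-Lipschitz function of them. In their Hermite basis, Lemma A.3(b) yields $\|\bar f^{>d}\|^2\le\kappa^2E/(sd)=E$. Therefore
$$\|u^{>d}\|^2\le4E=O\big(\kappa k^{3/2}\sqrt{n/d}\big).$$
Let $\lambda\to\infty$ and conclude as in Theorem 2.2. ∎

## C Proof of Theorem 4.2

Constrain all variables in $S$ to equal $(1+b)/2$, with $b\in\{-1,1\}$. Write the other variables as $(1+\sigma_i)/2$, with $\sigma\in\{-1,1\}^k$, and denote their objective coefficients by $t\in\mathbb R^k$. With independent standard Gaussians $J_I$, set
$$L=\binom kq,\qquad P(\sigma)=L^{-1/2}\sum_{|I|=q}J_I\sigma_I,\qquad\sigma_I=\prod_{i\in I}\sigma_i.$$
Take $g=\frac12\eta\sqrt k\,b\,P(\sigma)$, where $\eta=(60q)^{-2}$.

Let $h_\pm=\max_\sigma\{\langle t,\sigma\rangle\pm\eta\sqrt kP(\sigma)\}$, attained at $\sigma^\pm$. The optimal sign is
$$b^\star=\operatorname{sgn}\big(\xi(S)/\sqrt k+Z\big),\qquad Z=\frac{h_+-h_-}{2\sqrt k}.$$
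The variable $Z$ is odd in $J$ and $\sqrt2$-Lipschitz in $(t,J)$. Thus $\mathbb EZ^2\le2$, and Jensen's inequality gives $\mathbb E\varphi(Z)\ge\varphi(\sqrt2)>0.14$.

Let $\sigma^0=\operatorname{sgn}t$, and let $\rho^\pm$ be the fraction of coordinates on which $\sigma^\pm$ differs from $\sigma^0$. Recall that the maximum of $N$ centered Gaussians of variance at most $v$ has mean at most $\sqrt{2v\ln N}$. By optimality of $\sigma^\pm$,
$$\mathbb E\sum_{i:\sigma_i^\pm\ne\sigma_i^0}|t_i|\le\eta\sqrt k\ \mathbb E\max_\sigma|P(\sigma)|\le2\eta k.$$
Counting the coordinates with $|t_i|\le\sqrt\eta$ separately gives $\mathbb E\rho^\pm\le3\sqrt\eta=1/(20q)$.

Put $R^\pm=L^{-1}\sum_I\sigma_I^0\sigma_I^\pm$, so that $R^\pm\ge1-2q\rho^\pm$. We have $\mathbb E[b^\star\mid t,J]=2\Phi(Z)-1$. Integrating by parts in $J$ and using $\varphi\le0.4$ gives
$$\mathbb E[b^\star P(\sigma^0)]=\eta\,\mathbb E[\varphi(Z)(R^++R^-)]\ge2\eta(0.14-0.04)=\eta/5.$$

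Let $\hat b$ be $2\hat Y/k-1$ clipped to $[-1,1]$. Fix the training inputs and the learner's randomness. The labels take at most $2^{nm}$ values, so $\hat b$ belongs to a list of at most $2^{nm}$ functions of $\xi$ that does not depend on $J$. For each function $f$ on the list, $\mathbb E_\xi[fP(\sigma^0)]$ is a centered Gaussian in $J$. Its variance is at most $1/L$, by Bessel's inequality. Consequently
$$\mathbb E[\hat b\,P(\sigma^0)]\le\sqrt{2nm/L}\le\eta/10\qquad\text{when }m\le\eta^2L/(200n).$$

Since $\mathbb EP(\sigma^0)^2=1$, Cauchy–Schwarz gives $\mathbb E(b^\star-\hat b)^2\ge\eta^2/100$. Hence $\mathbb E(\hat Y-Y_S)^2\ge\eta^2k^2/400$ on average over $J$, and therefore for some fixed $J$. ∎
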